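\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{obs}[theorem]{Observation}
\newtheorem{definition}{Definition}

\newcommand{\parabold}[1]{\par\medskip\noindent\textbf{#1}}
\newcommand{\ep}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bC}{\mathbf{C}}
\newcommand{\bE}{\mathbf{E}}\newcommand{\bH}{\mathbf{H}}\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}\newcommand{\bM}{\mathbf{M}}\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}\newcommand{\bT}{\mathbf{T}}\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\be}{\mathbf{e}}\newcommand{\bp}{\mathbf{p}}\newcommand{\bq}{\mathbf{q}}
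\newcommand{\bs}{\mathbf{s}}\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Chaos of Learning Beyond Matrix Domination\\ via Trajectory Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every bimatrix game is the sum of a zero-sum part and a coordination part. Cheung and Tao showed that
Multiplicative Weights Update (MWU) is Lyapunov chaotic when the first part dominates the second in
\emph{every} $2\times2$ subgame, strictly in at least one. Their exponent and step-size deteriorate with the
smallest probability $\delta$ allowed in the region under study. In large games their hypothesis is very
restrictive: it fails in a random game whose coordination part is any fixed fraction of its zero-sum part.

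We show that domination \emph{on average} over large subgames suffices, provided that only well-spread
strategies can make the opponent nearly indifferent. Volume may then contract in part of the region, but
trajectories that stay in the region rarely visit that part. Consider a random $n\times n$ game with bounded
payoffs of covariance $-\rho<0$, shifted to have any well-spread fully mixed equilibrium. With high probability,
MWU with small step-size $\ep$ is Lyapunov chaotic with exponent $(\rho-o(1))\ep^2/(2n)$. Neither the exponent nor
the step-size depends on $\delta$, down to $\delta=\exp(-n^{1/2-o(1)})$. Optimistic MWU satisfies the same bound
when the covariance is positive. For rectangular games, we show that both the threshold at covariance zero and
the exponent of MWU, including its constant, are optimal.

Under the original hypothesis, we show that one step-size works for all $\delta$ at once, and that almost every
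trajectory of MWU converges to the boundary of the strategy space.
\end{abstract}

\section{Introduction}

When two learning algorithms play a game repeatedly, a tiny error in their starting point may be amplified
exponentially. This is called \emph{Lyapunov chaos}, and it limits how well the outcome of learning can be
predicted or reproduced. Cheung and Piliouras~\cite{CP2019,CP2020} proved that it occurs for Multiplicative
Weights Update (MWU) in zero-sum games and for Optimistic MWU (OMWU) in coordination games. Their method is to
track the volume of a ball of starting points in the cumulative payoff space. Cheung and Tao~\cite{CT} carried
these results to a family of games of positive Lebesgue measure.\footnote{Theorem numbers and quoted bounds refer to
the August 2020 arXiv version of~\cite{CT}.}

This paper enlarges that family. We first describe what confines it, and then how we get past the obstacle.
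Proofs not given in the main text are in the appendices.

\parabold{Matrix Domination.}
One round of MWU with step-size $\ep$ multiplies volume near a point $\bs$ by about $1+\ep^2C(\bs)$, for an explicit
function $C$. Write the game as $(\bZ,-\bZ)+(\bC,\bC)$. Cheung and Tao showed that $C\ge0$ everywhere exactly when
$\bZ$ dominates $\bC$, which is one inequality for each $2\times2$ subgame. If one of the inequalities is strict,
they deduce chaos in the region $S^\delta$ where all probabilities are at least $\delta$~\cite[Theorem 9]{CT}.
Their second criterion applies when, up to trivial matrices, $\bC$ is less than $\delta$ times as large as
$\bZ$~\cite[Theorem 11]{CT}.

Both criteria certify that $C$ is positive at \emph{every point} of $S^\delta$. For small $\delta$, a single bad
$2\times2$ subgame rules this out, and a large random game has many.

\parabold{Trajectory Averaging.}
The volume after $t$ rounds depends only on the sum of $C$ along the trajectory. If large subgames are dominated on
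average, then $C$ can be negative only where some player puts substantial weight on a few strategies. We show that
this cannot happen often. A trajectory that stays in $S^\delta$ has bounded cumulative payoff differences, so each
player's average strategy over a time window makes the opponent nearly indifferent. In the games we consider, this
forces the average to be well spread. Probabilities are non-negative and change slowly, so a period of concentrated
play leaves a peak in the average which the other rounds cannot cancel. Hence such periods are rare.

\parabold{Our Contributions.}
We address the following question.
\begin{center}
\emph{By how much must the zero-sum part exceed the coordination part for learning to be chaotic?}
\end{center}

\noindent\emph{Bimatrix games.}
Theorem~\ref{thm:main} is a deterministic criterion for chaos of MWU and OMWU which allows $C$ to change sign in
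$S^\delta$. It contains the pointwise criterion behind both theorems of~\cite{CT}. It applies when domination holds
only on average over $m\times m$ subgames; matrix domination is the case $m=2$ of this notion.

We also strengthen the conclusion of~\cite[Theorem 9]{CT} under its own hypothesis (Theorem~\ref{thm:dom}). The
step-size need not depend on $\delta$, and almost every trajectory converges to the boundary. The exponent in
that theorem is printed with a factor $\delta^2$, while its proof yields $\delta^4$. Proposition~\ref{pr:four} shows
that $\delta^4$ is the correct power.

\smallskip
\noindent\emph{Random games.}
In large random games with a well-spread equilibrium, \emph{any} constant factor greater than one is enough
(Theorem~\ref{thm:random}). The criteria of~\cite{CT} do not apply for any constant factor. In $n\times n$ games our
exponent has order $\ep^2/n$, whereas that of~\cite[Theorem 9]{CT} is $O(\ep^2/n^3)$ even where it applies. If the
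coordination part is the larger one, then OMWU is chaotic. Theorem~\ref{thm:sharp} gives matching negative results
in rectangular games.

Our constants are not optimized, and the new criterion is meant for games with many strategies. We do not decide
whether MWU is chaotic when the coordination part is larger. In square random games the true exponent may exceed
our bound.

\parabold{Further Related Work.}
Cheung, Piliouras and Tao~\cite{CPT} related volume analysis to the growth of differential entropy. We know of no
earlier volume criterion for chaos throughout $S^\delta$ that lets $C$ change sign there.
Galla and Farmer~\cite{GF} studied learning in random games with correlated payoffs by simulation and path-integral
methods, and observed chaos under negative correlation and long memory. They consider chaotic attractors, a
different notion from the one used here. Convergence of MWU to the boundary was proved for zero-sum games by Bailey
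and Piliouras~\cite{BP} and for graphical constant-sum games by Cheung~\cite{Cheung}. Hadiji and Sachs~\cite{HaSa}
computed the spectrum of OMWU at equilibria of bimatrix games; we redo a special case for Theorem~\ref{thm:sharp}.

Several of our ingredients are known. That time averages of interior trajectories approach equilibrium is classical
for replicator dynamics~\cite{HS}. Lemma~\ref{lem:re} is an inequality of restricted-eigenvalue type
(cf.~\cite{RWY}), proved by standard empirical process methods. The weights in the proof of Theorem~\ref{thm:sharp}
are those of least-squares cubature on random nodes (cf.~\cite{MN}).

\section{Preliminary}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm and $\osc(\bv)=\max_jv_j-\min_jv_j$. The notation $O(\cdot)$ hides
absolute constants only.

\parabold{Bimatrix Games.}
A game $(\bA,\bB)$ has $n_1\ge2$ rows and $n_2\ge2$ columns. Put $n=\min\{n_1,n_2\}$ and $N=\max\{n_1,n_2\}$.
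The entries of $\bA$ and $\bB$ lie in $[-1,1]$; scaling the payoffs is equivalent to scaling the step-size.
The zero-sum and coordination parts are $\bZ=\frac12(\bA-\bB)$ and $\bC=\frac12(\bA+\bB)$. A matrix is
\emph{trivial} if its entries have the form $u_j+v_k$. For rows $j,j'$ and columns $k,k'$, let
\[
\Delta\bP=P_{jk}+P_{j'k'}-P_{jk'}-P_{j'k},\qquad
\psi(j,j',k,k')=\tfrac14\big[(\Delta\bZ)^2-(\Delta\bC)^2\big]=-\tfrac14\,\Delta\bA\,\Delta\bB\in[-4,4].
\]
Adding a trivial matrix does not change $\Delta\bP$. Following~\cite{CT}, $\bP$ \emph{dominates} $\bQ$ if
$|\Delta\bP|\ge|\Delta\bQ|$ for all $j,j',k,k'$. It \emph{$\theta$-dominates} $\bQ$ if, in addition,
$|\Delta\bP|\ge|\Delta\bQ|+\theta$ for some $j,j',k,k'$, where $\theta>0$.

\parabold{MWU and OMWU in Games.}
A point $\bs=(\bp,\bq)\in\mathbb R^{n_1+n_2}$ of the dual space determines mixed strategies $x_j\propto e^{p_j}$ and
$y_k\propto e^{q_k}$. With $F(\bs)=(\bA\by,\bB\T\bx)$, the two algorithms are
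\begin{align*}
\text{MWU:}\quad&\bs^{t+1}=\bs^t+\ep F(\bs^t)\quad(t\ge0),\\
\text{OMWU:}\quad&\bs^1=\bs^0,\qquad \bs^{t+1}=\bs^t+\ep\,[2F(\bs^t)-F(\bs^{t-1})]\quad(t\ge1).
\end{align*}
In both cases $\Phi_t$ denotes the map $\bs^0\mapsto\bs^t$. We set $\sigma=1$ for MWU and $\sigma=-1$ for OMWU.
For $0<\delta\le1/2$, let
\[
S^\delta=\{\bs : x_j\ge\delta\text{ and }y_k\ge\delta\text{ for all }j,k\},\qquad R=\ln(1/\delta).
\]
On $S^\delta$ we have $\osc(\bp),\osc(\bq)\le R$.

\parabold{Lyapunov Chaos and Volume Analysis.}
We use the notion of chaos in~\cite[Definition 1]{CT}. Here $B(\bs,r)$ is the open ball.

\begin{definition}\label{def:chaos}
An algorithm is \emph{Lyapunov chaotic} in $S$, with exponent $\gamma>0$ and prefactor $\lambda>0$, if
\[
\sup_{\bs'\in B(\bs,r)}\|\Phi_t(\bs')-\Phi_t(\bs)\|\ \ge\ \lambda\,r\,e^{\gamma t}
\]
for every $\bs\in S$, every sufficiently small $r>0$, and every $t$ such that $\Phi_\tau(B(\bs,r))\subseteq S$ for
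all $0\le\tau\le t$.
\end{definition}

Let $\bH_\bx=\operatorname{diag}(\bx)-\bx\bx\T$. The Jacobian of $F$ and the function $C$ are
\begin{equation}\label{eq:C}
\bJ=\begin{bmatrix}0&\bA\bH_\by\\ \bB\T\bH_\bx&0\end{bmatrix},\qquad
C(\bs)=-\tfrac12\tr\bJ^2=-\tr(\bA\bH_\by\bB\T\bH_\bx)=\E\,\psi(j,j',k,k'),
\end{equation}
where $j,j'\sim\bx$ and $k,k'\sim\by$ are independent. The last equality is due
to~\cite[Lemma 4 and Observation 8]{CT}. It follows from $\bH_\bx=\frac12\E[(\be_j-\be_{j'})(\be_j-\be_{j'})\T]$.

Moving along $\calN=\operatorname{span}\{(\one,0),(0,\one)\}$ does not change the strategies. Let $\Pi$ be the
orthogonal projection onto $\calN^\perp$, and let
\[
V_0=\{\Pi(\bA\bv,\bB\T\bu):\ \one\T\bu=\one\T\bv=0\}.
\]
Throughout, $d$ is any positive integer with $\dim V_0\le d\le n_1+n_2-2$. The choice $d=2n-2$ is always allowed.

The next two lemmas are the volume argument of~\cite{CP2019,CP2020}. We need it with dimension-free error terms,
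and for the exact OMWU recursion.

\begin{lemma}\label{lem:radius}
If $\Phi_t$ is injective and $\det D\Phi_t\ge e^L$ on $B(\bs,r)$, then
$\sup_{\bs'\in B(\bs,r)}\|\Pi(\Phi_t(\bs')-\Phi_t(\bs))\|\ge re^{L/d}$.
\end{lemma}

\begin{lemma}\label{lem:det}
Let $\ep\le1/32$. For both algorithms, $\Phi_t$ is injective, $\det D\Phi_t>0$, and
\[
\ln\det D\Phi_t(\bs^0)=\sigma\ep^2\sum_{\tau<t}C(\bs^\tau)+O(\ep^2+\ep^3t).
\]
For MWU, injectivity holds for all $\ep<1$.
\end{lemma}

All our lower bounds come from Lemma~\ref{lem:radius}. They therefore hold for every radius $r$, and with distances
measured after applying $\Pi$.

\section{Bimatrix Games}\label{sec:bimatrix}

Section~\ref{sec:tools} develops two tools. The first locates the points where $C$ can have the wrong sign, and the
second bounds the time spent there. Section~\ref{sec:results} gives the resulting theorems.

\subsection{Tools for Averaging}\label{sec:tools}

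\parabold{First Tool: Domination on Average.}

\begin{definition}
Let $2\le m\le n$ and $\kappa\ge0$. We say $\bP$ \emph{$(m,\kappa)$-dominates} $\bQ$ if, for every choice of $m$ rows
and $m$ columns, the average of $\frac14[(\Delta\bP)^2-(\Delta\bQ)^2]$ over the $2\times2$ submatrices within them is
at least $\kappa$.
\end{definition}

Matrix domination is $(2,0)$-domination. By averaging, the condition becomes weaker as $m$ grows. It controls $C$
whenever both strategies are spread over many more than $m$ actions.

\begin{lemma}\label{lem:sample}
If $\bZ$ $(m,\kappa)$-dominates $\bC$, then $C(\bs)\ge\kappa-8m(\|\bx\|^2+\|\by\|^2)$ for all $\bs$.
If $\bC$ $(m,\kappa)$-dominates $\bZ$, the same bound holds for $-C(\bs)$.
\end{lemma}

\parabold{Second Tool: Spreading Games.}
Trivial matrices can turn any fully mixed profile $(\bx^*,\by^*)$ into an equilibrium without changing $C$: take the game
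\begin{equation}\label{eq:plant}
\big(\bA-\bA\by^*\one\T,\ \ \bB-\one(\bx^*)\T\bB\big).
\end{equation}
In particular, they can make play rest at a point where $C<0$. So a volume criterion which allows $C$ to change sign
has to take the trivial part of the game into account. We do so as follows.

\begin{definition}
Let $K\ge1$ and $0<\eta\le1$. A game is \emph{$(K,\eta)$-spreading} if all mixed strategies $\bx,\by$ satisfy
\[
\|\by\|\le\eta+K\osc(\bA\by)\qquad\text{and}\qquad\|\bx\|\le\eta+K\osc(\bB\T\bx).
\]
\end{definition}

Every game is $(1,1)$-spreading. The random $n\times n$ games of Section~\ref{sec:random} have constant $K$ and,
when their equilibrium is close enough to uniform, $\eta$ of order $\sqrt{\ln n/n}$.

\begin{lemma}\label{lem:spread}
Suppose the game is $(K,\eta)$-spreading and $\ep\le1/32$. If a trajectory of MWU or OMWU has
$\bs^0,\dots,\bs^t\in S^\delta$, then
\[
\ep\sum_{\tau<t}\big(\|\bx^\tau\|^2+\|\by^\tau\|^2\big)\ \le\ 1224\,\big(K^2R^2+K\eta R\,\ep t\big).
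\]
\end{lemma}

\begin{proof}
By symmetry it suffices to bound the sum for $\by$ by half of the right-hand side. Let
$h=\lfloor1/(6\ep)\rfloor+1$ and $W=\lceil KR/(\eta\ep)\rceil$. Since $R\ge\ln2$, we have $h\le W$ and
$2W-1\le3KR/(\eta\ep)$. If $t<h$, then $\ep\sum_{\tau<t}\|\by^\tau\|^2\le1/6$ and we are done. Otherwise, split
$\{0,\dots,t-1\}$ into at most $1+t/W$ intervals, each of length between $h$ and $2W-1$. Fix one of them,
$I=\{a,\dots,b-1\}$, and let $\bw=\ep\sum_{\tau\in I}\by^\tau$.

We first bound $\bw$ from above. Summing the update rule shows that $\bp^b-\bp^a-\bA\bw$ is zero for MWU. For OMWU it
equals $\ep\bA(\by^{b-1}-\by^{a-1})$ if $a\ge1$, and $\ep\bA(\by^{b-1}-2\by^0)$ if $a=0$. In every case,
\begin{equation}\label{eq:osc}
\osc(\bA\bw)\le2R+6\ep\le3R.
\end{equation}
The spreading property, applied to the mixed strategy $\bw/(\ep|I|)$, gives
$\|\bw\|\le\eta\ep|I|+3KR\le6KR$.

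Next we bound $\bw$ from below. In one round each $q_k$ moves by at most $3\ep$, so each $y_k$ changes by a factor of
at most $e^{6\ep}$. Within $h$ consecutive rounds it thus changes by a factor of at most $e$. Every $\tau\in I$ lies
in a run of $h$ consecutive rounds inside $I$, so $w_k\ge\ep h\,y^\tau_k/e\ge y_k^\tau/17$ for all $k$. Therefore
\[
\ep\sum_{\tau\in I}\|\by^\tau\|^2\ \le\ 17\,\ep\sum_{\tau\in I}\langle\by^\tau,\bw\rangle\ =\ 17\|\bw\|^2\ \le\ 612K^2R^2 .
\]
Summing over the at most $1+\eta\ep t/(KR)$ intervals completes the proof.
\end{proof}

\subsection{Results for Bimatrix Games}\label{sec:results}

\subsubsection{Chaos from Domination on Average}

\begin{theorem}\label{thm:main}
There is an absolute constant $c_1$ with the following property. Let the game be $(K,\eta)$-spreading, let
$\ep\le1/32$, and suppose that for some $\kappa>0$ and $\beta\ge0$,
\begin{equation}\label{eq:hyp}
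\sigma\,C(\bs)\ \ge\ \kappa-\beta\,(\|\bx\|^2+\|\by\|^2)\qquad\text{for all }\bs\in S^\delta .
\end{equation}
If $\kappa>c_1(\beta K\eta R+\ep)$, then the algorithm is Lyapunov chaotic in $S^\delta$, with
\[
\gamma=\frac{\ep^2}{d}\big(\kappa-c_1(\beta K\eta R+\ep)\big),\qquad
\lambda=\exp\Big(-\frac{c_1(\ep^2+\ep\beta K^2R^2)}{d}\Big).
\]
Condition~\eqref{eq:hyp} holds with $\beta=8m$ for MWU if $\bZ$ $(m,\kappa)$-dominates $\bC$, and for OMWU if $\bC$
$(m,\kappa)$-dominates $\bZ$.
\end{theorem}

\begin{proof}
Suppose $\Phi_\tau(B(\bs,r))\subseteq S^\delta$ for $0\le\tau\le t$. For every $\bs^0\in B(\bs,r)$,
Lemma~\ref{lem:det}, condition~\eqref{eq:hyp} and Lemma~\ref{lem:spread} give
\[
\ln\det D\Phi_t(\bs^0)\ \ge\ \kappa\ep^2t-1224\,\beta\ep\,(K^2R^2+K\eta R\,\ep t)-O(\ep^2+\ep^3t).
\]
For $c_1$ large enough this is at least $d(\gamma t+\ln\lambda)$, and Lemma~\ref{lem:radius} applies. The last
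sentence of the theorem is Lemma~\ref{lem:sample}.
\end{proof}

The case $\beta=0$, $K=\eta=1$ is the pointwise criterion~\cite[Lemma 2]{CT} for bimatrix games, from which
Theorems 9 and 11 of~\cite{CT} are derived. Under $(m,\kappa)$-domination, $\delta$ enters only through its
logarithm, and the exponent is at least $\kappa\ep^2/(2d)$ as long as $8mK\eta R+\ep\le\kappa/(2c_1)$.

\subsubsection{Matrix Domination Revisited}

In~\cite{CT}, the step-size must shrink with $\delta$, because $C$ tends to zero near pure strategies and has to
outweigh the higher-order terms. We show that under matrix domination, every higher-order term is itself bounded by
a multiple of $C$. Volume then never contracts anywhere in the dual space, so we can also follow trajectories after
they leave $S^\delta$.

\begin{theorem}\label{thm:dom}
Suppose $\bZ$ $\theta$-dominates $\bC$. Let $\mu$ be the least nonzero value of $|\Delta\bA\,\Delta\bB|$, and let
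$\ep\le\sqrt\mu/20$.
\begin{enumerate}
\item[(a)] For every $\delta$, MWU is Lyapunov chaotic in $S^\delta$ with prefactor $1$ and exponent
\[
\Big(1-\frac{200\ep^2}{\mu}\Big)\frac{\ep^2}{d}\,\inf_{S^\delta}C,
\qquad\text{where}\quad\inf_{S^\delta}C\ge\theta^2\delta^4 .
\]
\item[(b)] For Lebesgue-almost every starting point, MWU satisfies $\min_{j,k}\min\{x_j^t,y_k^t\}\to0$.
\end{enumerate}
\end{theorem}

\begin{proposition}\label{pr:four}
Let $0<\delta<z<1/3$. There is a $3\times3$ game in which $\bZ$ $1$-dominates $\bC$, $\mu=1$ and $\dim V_0=2$, and in
which every exponent of MWU in $S^\delta$ is at most $z^4\ep^2/2$.
\end{proposition}

Letting $z\downarrow\delta$ and $\ep\to0$ shows that part (a) is tight, including its constant. It also shows that the
exponent $\theta^2\delta^2\ep^2/(2(n_1+n_2))$ printed in~\cite[Theorem 9]{CT} does not hold in general.

\section{Random Games}\label{sec:random}

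If $S^\delta$ contains no equilibrium, then $\osc(\bA\by)+\osc(\bB\T\bx)$ is bounded away from zero on the compact convex
set of profiles with all probabilities at least $\delta$. By~\eqref{eq:osc}, which holds for intervals of any length,
all trajectories then leave $S^\delta$ within a bounded time. Definition~\ref{def:chaos} is then met simply by taking
$\lambda$ small. The case of interest is thus that of games with a fully mixed equilibrium. We allow arbitrary
trivial matrices to be added after the game is drawn, which by~\eqref{eq:plant} can place the equilibrium anywhere.

\begin{theorem}\label{thm:random}
There is an absolute constant $c_2>0$ with the following property. Let $0<\xi<\rho\le1$. Let the pairs
$(A_{jk},B_{jk})\in[-1,1]^2$ be independent, with $\Cov(A_{jk},B_{jk})\le-\rho$. Suppose that $\E\bZ$ dominates $\E\bC$,
which is automatic if the pairs are identically distributed. With probability at least $1-3/N$, the following
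holds for all trivial matrices $\bT^1,\bT^2$, all $\ep\le c_2\xi$ and all $\delta$.

If the game $(\bA+\bT^1,\bB+\bT^2)$ has a fully mixed equilibrium $(\bx^*,\by^*)$ with
\begin{equation}\label{eq:range}
\Big(\|\bx^*\|+\|\by^*\|+\sqrt{\frac{\ln N}{n}}\Big)\cdot\ln N\cdot\ln\frac1\delta\ \le\ c_2\,\rho^2\xi^3,
\end{equation}
then MWU in this game is Lyapunov chaotic in $S^\delta$, with prefactor $1/2$ and exponent
\[
\frac{(\rho-\xi)\,\ep^2}{2n}.
\]
The same holds for OMWU if instead $\Cov(A_{jk},B_{jk})\ge\rho$ and $\E\bC$ dominates $\E\bZ$.
\end{theorem}

A uniformly random mixed strategy on $n$ actions has $\E\|\bx\|^2=2/(n+1)$. So for square games and fixed $\rho,\xi$,
condition~\eqref{eq:range} covers all but a vanishing fraction of equilibrium positions, with $\ln(1/\delta)$ up to
order $\sqrt n/\ln^{3/2}n$.

\parabold{A Simple Example.}
Fix $a,b>0$ with $a+b\le1$. In the \emph{box model}, the entries of $\bZ$ are uniform on $[-a,a]$, those of $\bC$ are
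uniform on $[-b,b]$, and all are independent. This is normalized Lebesgue measure on a box in the space of games, and
$\Cov(A_{jk},B_{jk})=(b^2-a^2)/3$. Theorem~\ref{thm:random} applies to MWU whenever $a>b$, and to OMWU whenever $a<b$.

In contrast, with probability tending to one as $n\to\infty$, one of $\lfloor n/2\rfloor^2$ disjoint $2\times2$ subgames
has $|\Delta\bC|\ge2b$ and $|\Delta\bZ|\le b$. By~\eqref{eq:C}, $C\le-3b^2/16$ at the profile which is uniform on this
subgame. Also by~\eqref{eq:C}, $C$ is $O(1)$-Lipschitz in $(\bx,\by)$ for the $\ell_1$-norm. Hence $C$ takes negative
values in $S^\delta$ whenever $\delta=o(1/N)$. No criterion based on pointwise positivity then applies to MWU, however
small the fixed ratio $b/a$ is.

\parabold{Gaussian Payoffs.}
Consider the $n\times n$ ensemble of~\cite{GF}, scaled so that the pairs are standard normal with a fixed correlation
$\Gamma\ne0$. With probability $1-o(1)$, no entry exceeds $L=\sqrt{8\ln n}$ in absolute value. Conditioned on this,
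the pairs are i.i.d.\ with covariance $\Gamma+o(1)$. Apply Theorem~\ref{thm:random} to $(\bA/L,\bB/L)$ with step-size
$\ep L$, $\rho=(|\Gamma|+o(1))/L^2$ and $\xi=\rho/4$. For large $n$ this gives the exponent $|\Gamma|\ep^2/(4n)$, provided
$\|\bx^*\|,\|\by^*\|\le n^{-2/5}$, $\delta\ge\exp(-n^{1/3})$ and $\ep\le1/\ln^2n$. It applies to MWU if $\Gamma<0$ and
to OMWU if $\Gamma>0$.

\parabold{Optimality.}
The next theorem bounds the actual divergence of trajectories, so it applies to any method of proof.

\begin{theorem}\label{thm:sharp}
Consider the box model with $a\ge b$, $n_1=n^5$ and $n_2=n$. Let $\rho=(a^2-b^2)/3$ and let $\by^*$ be uniform. With
probability $1-O(1/n)$, the game $(\bA-\bA\by^*\one\T,\bB)$ has an equilibrium $(\bx^*,\by^*)$ with
$\frac1{2n_1}\le x_j^*\le\frac3{2n_1}$ for all $j$, and for all $\delta<\frac1{2n_1}$ and $\ep\le\frac12$:
\begin{enumerate}
\item[(a)] every exponent of MWU in $S^\delta$ is at most $\rho\ep^2/(2n)$;
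\item[(b)] OMWU is not Lyapunov chaotic in $S^\delta$.
\end{enumerate}
\end{theorem}

Take $\delta=n^{-6}$, say. If $a\ne b$, these games satisfy~\eqref{eq:range} for every fixed $\xi$ once $n$ is large. So,
with high probability and for small $\ep$, OMWU is Lyapunov chaotic in $S^\delta$ \emph{if and only if} $b>a$. For $a>b$,
the best exponent of MWU is $(1-o(1))\rho\ep^2/(2n)$ as $n\to\infty$ and $\ep\to0$. For $a=b$, neither algorithm is
Lyapunov chaotic in $S^\delta$.

\appendix

\section{Proofs in Section~\ref{sec:prelim}}

\begin{proof}[Proof of Lemma~\ref{lem:radius}]
Choose a subspace $V$ of dimension $d$ with $V_0\subseteq V\subseteq\calN^\perp$. The map $F$ is constant along $\calN$,
and differences of its values lie in $V+\calN$. Hence
\[
\Phi_t(\bs+\bw)=\Phi_t(\bs)+\bw\quad(\bw\in\calN),\qquad
\Phi_t(\bs')-\Phi_t(\bs)\in\bs'-\bs+V+\calN .
\]
So $g(\bv)=\Pi(\Phi_t(\bs+\bv)-\Phi_t(\bs))$ maps $V$ to $V$. If $g(\bv)=g(\bv')$, then
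$\Phi_t(\bs+\bv)=\Phi_t(\bs+\bv'+\bw)$ for some $\bw\in\calN$. Then $\bv-\bv'\in V\cap\calN=\{0\}$, so $g$ is injective.

The matrix $D\Phi_t$ preserves $\calN$ and $V+\calN$. It acts as the identity on $\calN$ and on the quotient by
$V+\calN$. Thus $\det Dg(\bv)=\det D\Phi_t(\bs+\bv)$. By change of variables, $g$ multiplies the $d$-dimensional volume
of the ball of radius $r$ in $V$ by at least $e^L$. The image cannot lie in a ball of radius less than $re^{L/d}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:det}]
The quantity $\|\bH_\by\bv\|_1$ is the mean absolute deviation of $v_k$ for $k\sim\by$, so it is at most $\|\bv\|_\infty$.
Hence $\|\by-\by'\|_1\le\|\bq-\bq'\|_\infty$, likewise for $\bx$, and $F$ is $1$-Lipschitz for $\|\cdot\|_\infty$.

\emph{Injectivity.} Let $\ell_t$ be the $\ell_\infty$-distance between two trajectories at time $t$. For MWU,
$\ell_{t+1}\ge(1-\ep)\ell_t$. For OMWU, $\ell_1=\ell_0$. If $\ell_{t-1}\le2\ell_t$, then
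$\ell_{t+1}\ge\ell_t-\ep(2\ell_t+\ell_{t-1})\ge\ell_t/2$. By induction, distinct trajectories never meet.

\emph{A matrix norm.} Let $\nu(\bM)=\sum_b\max_a|M_{ab}|$. Then $|\tr\bM|\le\nu(\bM)$ and
$\|\bM\bv\|_\infty\le\nu(\bM)\|\bv\|_\infty$. Applying the latter to columns shows that $\nu$ is submultiplicative. Below,
$O(\cdot)$ for matrices refers to $\nu$. If $\nu(\bE)\le1/2$, power series give $\det(\bI+\bE)>0$,
$\nu((\bI+\bE)^{-1}-\bI)\le1$, and
\begin{equation}\label{eq:series}
(\bI+\bE)^{-1}=\bI-\bE+O(\nu(\bE)^2),\qquad
\ln\det(\bI+\bE)=\tr\bE-\tfrac12\tr\bE^2+O(\nu(\bE)^3).
\end{equation}
The entries of $\bA\bH_\by$ are $y_k(A_{jk}-[\bA\by]_j)$. So $\nu(\bA\bH_\by)\le2$ and
$\nu(\bA\bH_\by-\bA\bH_{\by'})\le3\|\by-\by'\|_1$, and similarly for $\bB\T\bH_\bx$. Writing $\bJ_t=\bJ(\bs^t)$, we get
$\tr\bJ_t=0$, $\nu(\bJ_t)\le4$ and $\bJ_t-\bJ_{t-1}=O(\ep)$.

\emph{MWU.} Here $D\Phi_{t+1}=(\bI+\ep\bJ_t)D\Phi_t$, and~\eqref{eq:series} gives
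$\ln\det(\bI+\ep\bJ_t)=\ep^2C(\bs^t)+O(\ep^3)$.

\emph{OMWU.} Differentiating the update rule gives $D\Phi_{t+1}=(\bI+\bE_t)D\Phi_t$, where
\[
\bE_0=0,\qquad \bE_t=2\ep\bJ_t-\ep\bJ_{t-1}(\bI+\bE_{t-1})^{-1}\quad(t\ge1).
\]
By induction, $\nu(\bE_t)\le16\ep\le1/2$, so the inverses exist. It follows that $\bE_t=\ep\bJ_t+O(\ep^2)$ for $t\ge1$.
Substituting this into the recursion gives, for $t\ge2$,
\[
\bE_t=\ep(2\bJ_t-\bJ_{t-1})+\ep^2\bJ_t^2+O(\ep^3).
\]
By~\eqref{eq:series}, $\ln\det(\bI+\bE_t)=\frac12\ep^2\tr\bJ_t^2+O(\ep^3)=-\ep^2C(\bs^t)+O(\ep^3)$ for $t\ge2$.
For $t=0,1$, both $\ln\det(\bI+\bE_t)$ and $\ep^2C(\bs^t)$ are $O(\ep^2)$. Summing over the rounds proves the lemma.
\end{proof}

\section{Proofs in Section~\ref{sec:bimatrix}}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Draw $j_1,\dots,j_m\sim\bx$ and $k_1,\dots,k_m\sim\by$ independently. Let $U$ be the average of
$\psi(j_a,j_{a'},k_b,k_{b'})$ over $a\ne a'$ and $b\ne b'$. By~\eqref{eq:C}, $\E U=C(\bs)$.

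Let $X$ be the number of samples that repeat an earlier sample of the same player. Then
$\E X\le\binom m2(\|\bx\|^2+\|\by\|^2)$. Replace the repeats by distinct unused rows or columns, which is possible as
$m\le n$. The new average is at least $\kappa$. At most a fraction $2X/m$ of its terms have changed, each by at most $8$.
So $U\ge\kappa-16X/m$, and we take expectations. For the second statement, replace $\psi$ by $-\psi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dom}]
Domination means $\psi\ge0$. The subgame with margin $\theta$ has $\psi\ge\theta^2/4$, and it appears in~\eqref{eq:C} in
four orders. So $C\ge\theta^2\delta^4$ on $S^\delta$. Also, with indices drawn as in~\eqref{eq:C},
\begin{equation}\label{eq:nonzero}
\Pr[\psi\ne0]\le4C(\bs)/\mu\qquad\text{for every }\bs .
\end{equation}

Let $\bM=\bA\bH_\by\bB\T\bH_\bx$. We claim that
\begin{equation}\label{eq:trace}
|\tr\bM^\ell|\le20\cdot4^\ell\,C(\bs)/\mu\qquad(\ell\ge2).
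\end{equation}
Let $\bu_1,\dots,\bu_\ell$ be copies of $\be_j-\be_{j'}$ and let $\bv_1,\dots,\bv_\ell$ be copies of $\be_k-\be_{k'}$, all
independent. With $\bu_{\ell+1}=\bu_1$,
\[
\tr\bM^\ell=4^{-\ell}\ \E\prod_{i=1}^{\ell}(\bu_i\T\bA\bv_i)(\bu_{i+1}\T\bB\bv_i).
\]
The product has absolute value at most $16^\ell$. Suppose it is nonzero. Write $f=\bA\T\bu_1$, $g=\bB\T\bu_1$,
$\bv_1=\be_{k_1}-\be_{k_2}$ and $\bv_\ell=\be_{k_3}-\be_{k_4}$. Then $f_{k_1}\ne f_{k_2}$ and $g_{k_3}\ne g_{k_4}$.
If $g_{k_1}\ne g_{k_2}$, then both $f$ and $g$ separate the pair $(k_1,k_2)$. If $g_{k_1}=g_{k_2}$, choose
$k\in\{k_3,k_4\}$ with $g_k\ne g_{k_1}$, and then $k'\in\{k_1,k_2\}$ with $f_{k'}\ne f_k$. Both $f$ and $g$ separate
$(k',k)$. In either case, $\psi\ne0$ on the two rows of $\bu_1$ and one of five pairs of independently drawn columns.
By~\eqref{eq:nonzero}, this has probability at most $20C(\bs)/\mu$, which proves~\eqref{eq:trace}.

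Since $\mu\le16$, we have $\ep\le1/5$, and so $\nu(\ep^2\bM)\le4\ep^2\le0.16$. Therefore, at every point of the dual space,
\begin{align*}
\ln\det(\bI+\ep\bJ)=\ln\det(\bI-\ep^2\bM)&=\ep^2C-\sum_{\ell\ge2}\frac{\ep^{2\ell}}{\ell}\tr\bM^\ell\\
&\ge\ep^2C-\frac{10C}{\mu}\cdot\frac{16\ep^4}{1-4\ep^2}\ \ge\ \Big(1-\frac{200\ep^2}{\mu}\Big)\ep^2C\ \ge\ \frac{\ep^2C}{2}.
\end{align*}
As $\Phi_t$ is injective, Lemma~\ref{lem:radius} gives part (a).

For part (b), let $\Psi=\Pi\circ\Phi_1$, viewed as a map of $\calN^\perp$ to itself, so that
$\Pi\bs^t=\Psi^t(\Pi\bs^0)$. By the proof of Lemma~\ref{lem:radius} with $V=\calN^\perp$, the map $\Psi$ is injective, with
Jacobian determinant $\det(\bI+\ep\bJ)$. This determinant is at least $1$ everywhere. On the compact set
$X=S^\delta\cap\calN^\perp$ it is at least some $\alpha>1$.

Let $X_\infty$ be the Borel set of points of $X$ that return to $X$ infinitely often. The first-return map sends
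$X_\infty$ into itself. It is injective: if $\Psi^s(\bv)=\Psi^t(\bv')$ with first-return times $1\le s\le t$, then
$\Psi^{t-s}(\bv')=\bv\in X$, which forces $s=t$ and $\bv=\bv'$. Splitting $X_\infty$ according to the return time and
changing variables gives $\alpha\vol(X_\infty)\le\vol(X_\infty)<\infty$. So $X_\infty$ is null. Since $\Psi$ never
decreases volume, each $\Psi^{-t}(X_\infty)$ is null too. Thus almost every trajectory visits $S^\delta$ only finitely
often. Taking $\delta=1/2,1/3,\dots$ proves part (b).
\end{proof}

Both of our upper bounds rest on the following observation.

\begin{obs}\label{obs:upper}
Let $\bs^*$ be an interior point of $S^\delta$ whose strategies form an equilibrium. Suppose every eigenvalue of
$\ep\bJ(\bs^*)$ has the form $i\omega$, with $\omega$ real and $|\omega|\le\omega_0$. Then every exponent of MWU in $S^\delta$
is at most $\omega_0^2/2$. If $\omega_0\le1/2$, then OMWU is not Lyapunov chaotic in $S^\delta$.
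\end{obs}

\begin{proof}
The trajectory of $\bs^*$ stays in $\bs^*+\calN$, which lies in the interior of $S^\delta$. Fixing $t$ and letting $r\to0$ in
Definition~\ref{def:chaos} gives $\|D\Phi_t(\bs^*)\|\ge\lambda e^{\gamma t}$ for every $t$.

For MWU, $D\Phi_t(\bs^*)=(\bI+\ep\bJ)^t$. The spectral radius formula gives
$\gamma\le\frac12\ln(1+\omega_0^2)\le\omega_0^2/2$.

For OMWU, $D\Phi_{t+1}=(\bI+2\ep\bJ)D\Phi_t-\ep\bJ\,D\Phi_{t-1}$. The eigenvalues of the companion matrix of this recursion
are the roots of $w^2-(1+2i\omega)w+i\omega$. They are $w=\frac12(1\pm\sqrt{1-4\omega^2})+i\omega$, so
$|w|^2=\frac12(1\pm\sqrt{1-4\omega^2})\le1$. Hence no $\gamma>0$ is possible.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:four}]
Let $\bA=\be_1(\be_1-z\one)\T$ and $\bB=-(\be_2-z\one)\be_2\T$. Then $\dim V_0=2$. The product $\Delta\bA\,\Delta\bB$
vanishes except on the subgame $\{1,2\}\times\{1,2\}$, where $|\Delta\bZ|=1$ and $\Delta\bC=0$. So $\bZ$ $1$-dominates
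$\bC$ and $\mu=1$.

The profile $\bx^*=\by^*=(z,z,1-2z)$ is an equilibrium, and all its probabilities exceed $\delta$. At this profile,
$\bA\bH_\by\bB\T\bH_\bx=-\be_1\be_1\T\bH_\by\be_2\be_2\T\bH_\bx$ has rank one and trace $-z^4$. So the eigenvalues of
$\bJ$ lie in $\{0,\pm iz^2\}$, and Observation~\ref{obs:upper} applies with $\omega_0=\ep z^2$.
\end{proof}

\section{Proofs in Section~\ref{sec:random}}

We use four standard facts~\cite{BLM,LT}. In them, $\chi_1,\chi_2,\dots$ are independent uniform signs.
\begin{enumerate}
\item[(F1)] \emph{Bounded differences.} Suppose a function of $M$ independent variables changes by at most $c$ when one
variable changes. Then it exceeds its mean by $s$ or more with probability at most $\exp(-2s^2/(Mc^2))$.
\item[(F2)] \emph{Symmetrization and contraction.} For independent $X_j$ and a separable, uniformly bounded class of
functions $f$,
$\ \E\sup_f\sum_j(\E|f(X_j)|-|f(X_j)|)\le2\,\E\sup_f\sum_j\chi_jf(X_j)$.
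\item[(F3)] \emph{Maximal inequality.} For fixed $\bA\in[-1,1]^{n_1\times n_2}$,
$\ \E\max_k|\sum_j\chi_jA_{jk}|\le\sqrt{2n_1\ln(2n_2)}$.
\item[(F4)] \emph{Khintchine's inequality.} $\E|\sum_k\chi_kv_k|\ge\|\bv\|/2$.
\end{enumerate}

\begin{lemma}\label{lem:re}
Let $\bA$ have independent entries in $[-1,1]$. Suppose $\E|A_{jk}-A'_{jk}|\ge\rho$ for all $j,k$, where $\bA'$ is an
independent copy of $\bA$. With probability at least $1-1/N$,
\[
\rho\|\bv\|\ \le\ 2\osc(\bA\bv)+O\big(\sqrt{\ln N/n}\big)\qquad\text{for all }\bv\text{ with }\|\bv\|_1\le1 .
\]
\end{lemma}

\begin{proof}
Let
\[
G=\sup_{\|\bv\|_1\le1,\ |z|\le1}\ \frac1{n_1}\sum_j\Big(\E\big|[\bA\bv]_j-z\big|-\big|[\bA\bv]_j-z\big|\Big).
\]
By (F2) and (F3),
\[
\E G\le\frac2{n_1}\Big(\E\max_k\Big|\sum_j\chi_jA_{jk}\Big|+\E\Big|\sum_j\chi_j\Big|\Big)=O\big(\sqrt{\ln N/n}\big).
\]
Changing one row of $\bA$ changes $G$ by at most $2/n_1$. By (F1) with $s=\sqrt{2\ln N/n_1}$, we have
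$G\le O(\sqrt{\ln N/n})$ with probability at least $1-1/N$.

The variables $A_{jk}-A'_{jk}$ are independent and symmetric. For fixed $\bv$ and $z$, the triangle inequality, (F4) and
Jensen's inequality give
\[
\E\big|[\bA\bv]_j-z\big|\ \ge\ \frac12\,\E\Big|\sum_kv_k(A_{jk}-A'_{jk})\Big|
\ \ge\ \frac14\,\E\Big(\sum_kv_k^2\,|A_{jk}-A'_{jk}|^2\Big)^{1/2}\ \ge\ \frac\rho4\|\bv\| .
\]
So $\frac1{n_1}\sum_j|[\bA\bv]_j-z|\ge\frac\rho4\|\bv\|-G$ holds simultaneously for all $\|\bv\|_1\le1$ and $|z|\le1$.
When $z$ is the midpoint of the range of $\bA\bv$, the left-hand side is at most $\frac12\osc(\bA\bv)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
We treat both algorithms together. Let $m=\lceil6144\,\xi^{-2}\ln N\rceil$. We may assume that~\eqref{eq:range} can be
satisfied. This forces $n\ge(\ln2)^2\ln^3N/(c_2^2\xi^6)$, so $m\le n$ if $c_2$ is small.

\emph{Step 1: domination on average.} Fix a $2\times2$ subgame. By independence, $\E[\Delta\bA\,\Delta\bB]$ equals
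$\Delta(\E\bA)\,\Delta(\E\bB)$ plus the covariances of its four cells. The hypotheses thus give $\E[\sigma\psi]\ge\rho$.

Now fix an $m\times m$ subgame. Each of its $m^2$ cells lies in a fraction $4/m^2$ of its $2\times2$ subgames, so it
affects the average of $\sigma\psi$ by at most $32/m^2$. By (F1), this average is below $\rho-\xi/2$ with probability at
most $\exp(-\xi^2m^2/2048)\le N^{-3m}$. There are at most $N^{2m}$ such subgames. So with probability at least $1-1/N$,
all the averages are at least $\rho-\xi/2$.

\emph{Step 2: spreading.} For an independent copy $(\bA',\bB')$ of the game,
\[
2\rho\le2|\Cov(A_{jk},B_{jk})|=\big|\E[(A_{jk}-A'_{jk})(B_{jk}-B'_{jk})]\big|\le2\,\E|A_{jk}-A'_{jk}|,
\]
and likewise for $\bB$. So Lemma~\ref{lem:re} applies to $\bA$ and to $\bB\T$. From now on, assume that its two
conclusions and the event of Step 1 hold. This has probability at least $1-3/N$, and it does not involve
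$\bT^1,\bT^2,\ep$ or $\delta$.

Let $(\bx^*,\by^*)$ be a fully mixed equilibrium of $(\bA+\bT^1,\bB+\bT^2)$. Then $(\bA+\bT^1)\by$ differs from
$\bA(\by-\by^*)$ by a multiple of $\one$, and similarly for Player 2. Hence, modulo $\calN$, the trajectories are those
of the game
\[
\tilde\bA=\tfrac12\big(\bA-\bA\by^*\one\T\big),\qquad\tilde\bB=\tfrac12\big(\bB-\one(\bx^*)\T\bB\big)
\]
with step-size $2\ep$. The set $S^\delta$ is invariant under $\calN$, and our lower bounds hold after applying $\Pi$. It
therefore suffices to treat $(\tilde\bA,\tilde\bB)$, whose entries lie in $[-1,1]$.

For a mixed strategy $\by$, let $\bv=(\by-\by^*)/2$. Then $\|\bv\|_1\le1$ and $\tilde\bA\by=\bA\bv$, so
\[
\|\by\|\le\|\by^*\|+2\|\bv\|\le\|\by^*\|+\frac4\rho\osc(\tilde\bA\by)+O\Big(\frac1\rho\sqrt{\frac{\ln N}{n}}\Big).
\]
The same holds for $\bx$. Thus $(\tilde\bA,\tilde\bB)$ is $(K,\eta)$-spreading with $K=4/\rho$ and
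\[
\eta=O\Big(\rho^{-1}\big(\|\bx^*\|+\|\by^*\|+\sqrt{\ln N/n}\big)\Big).
\]

\emph{Step 3: conclusion.} Halving the payoffs divides $\psi$ by four. So the zero-sum and coordination parts of
$(\tilde\bA,\tilde\bB)$ satisfy the required $(m,\kappa)$-domination with $\kappa=(\rho-\xi/2)/4$. We apply
Theorem~\ref{thm:main} with $\beta=8m$, $d=2n-2$ and step-size $2\ep$. By~\eqref{eq:range},
\[
\beta K\eta R=O(c_2\xi),\qquad
\frac{\beta K^2R^2}{d}=O\Big(\frac{R^2\ln N}{\xi^2\rho^2n}\Big)=O(c_2^2).
\]
For small $c_2$ we therefore have $2\ep\le1/32$, $c_1(\beta K\eta R+2\ep)\le\xi/8$ and $\lambda\ge1/2$. The exponent is at
least
\[
\frac{4\ep^2}{2n-2}\Big(\frac{\rho-\xi/2}{4}-\frac\xi8\Big)\ \ge\ \frac{(\rho-\xi)\ep^2}{2n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
We find weights on the rows which reproduce all first and second moments exactly. Row $j$ of the game is described
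by the vector $X_j=(Z_{jk},C_{jk})_{k\le n}$ of $2n$ independent uniform variables. The polynomials of degree at most two
in these variables have an orthonormal basis $\phi_1=1,\phi_2,\dots,\phi_D$ of products of normalized Legendre
polynomials. Here $D=O(n^2)$, and $|\phi_i|\le3$ on the support. Write $\phi=(\phi_1,\dots,\phi_D)\T$ and
\[
\Sigma=\frac1{n_1}\sum_j\phi(X_j)\phi(X_j)\T .
\]
Then $\E\Sigma=\bI$, and each entry of $\Sigma$ has variance at most $9/n_1$. By Markov's inequality, with probability
$1-O(D^2/n_1)=1-O(1/n)$,
\[
\|\Sigma-\bI\|_F\le\frac12\qquad\text{and}\qquad\|(\Sigma-\bI)\be_1\|\le\frac1{12\sqrt D},
\]
where $\|\cdot\|_F$ is the Frobenius norm. On this event, set $x_j^*=\frac1{n_1}\phi(X_j)\T\Sigma^{-1}\be_1$. Then
\[
|n_1x_j^*-1|=\big|\phi(X_j)\T\Sigma^{-1}(\bI-\Sigma)\be_1\big|\le3\sqrt D\cdot2\cdot\frac1{12\sqrt D}=\frac12 .
\]
Moreover, $\sum_jx_j^*\phi(X_j)=\be_1$. So $\sum_jx^*_jf(X_j)=\E f(X_1)$ for every polynomial $f$ of degree at most two.
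In particular,
\[
\sum_jx_j^*=1,\qquad\bB\T\bx^*=0,\qquad\bB\T\operatorname{diag}(\bx^*)\bA=-\rho\bI .
\]
Thus $(\bx^*,\by^*)$ is an equilibrium of $(\bA-\bA\by^*\one\T,\bB)$, and $\bB\T\bH_{\bx^*}\bA=-\rho\bI$.

Subtracting $\bA\by^*\one\T$ does not change $\bJ$, since $\one\T\bH_\by=0$. At the equilibrium, the two diagonal blocks
of $\bJ^2$ have the same nonzero eigenvalues, and the second block is
\[
\bB\T\bH_{\bx^*}\bA\bH_{\by^*}=-\frac\rho n\Big(\bI-\frac1n\one\one\T\Big).
\]
So every eigenvalue of $\bJ$ lies in $\{0,\pm i\sqrt{\rho/n}\}$. For $\delta<1/(2n_1)$ the equilibrium is interior to
$S^\delta$. Both claims now follow from Observation~\ref{obs:upper}, whose proof does not use the bound on the payoffs,
with $\omega_0=\ep\sqrt{\rho/n}\le1/2$.
\end{proof}

\end{document}
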